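# Distributed Low-Rank Optimization of Convex Risks: Global Convergence of Over-Parameterized Diffusion from Every Initialization

Claude

*Autonomous unpublished manuscript*

**Abstract.** Known non-asymptotic guarantees for Riemannian diffusion adaptation confine the agents to a geodesically convex region of bounded curvature. They give no global information about low-rank matrices, one of the main applications of the method. We develop a global theory for a variant in which each agent stores and transmits one matrix of rank at most $R$. The rank is restored by partially shrinking the singular values after each Euclidean gradient or averaging step. With no assumption on the costs, the disagreement decays linearly from every initialization, up to a term proportional to the gradient steps, at a rate independent of the dimensions and of the singular values.

Suppose further that the local risks are convex and $L$-smooth in expectation, and that their average grows quadratically with constant $\nu$ around a minimizer of rank $r$. Let $\sigma^2$ bound the second moment of the stochastic gradients at the minimizer, and let $s_o$ be its smallest nonzero singular value. If $R$ exceeds a large universal multiple of $rL/\nu+\sigma^2/(\nu s_o)^2$, then for every small constant step size $\mu$ the network converges linearly, from every initialization, to the global minimizer up to a mean-square error $O(\mu)$. The leading term of this error is inversely proportional to the number of agents. The result holds even when the rank-$R$ manifold has strict spurious local minima. Both terms of the rank requirement are necessary for the algorithm, up to constants.

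## I. Introduction

We consider $K$ agents that communicate over a graph in order to solve

$$
\min_{W\in\mathcal M}\ J(W)\triangleq\frac1K\sum_{k=1}^K J_k(W),\qquad \mathcal M\triangleq\{W\in\mathbb R^{m\times n}:\operatorname{rank}W\le R\}. \tag{1}
$$

Agent $k$ knows its risk $J_k(W)=\mathbb E\,Q(W;x_k)$ only through a stream of samples $x_{k,t}$. Matrix completion, matrix sensing and reduced-rank regression all have this form. The rank bound expresses prior knowledge, and it also limits each stored or transmitted estimate to $O((m+n)R)$ numbers. Even when the risks are convex in $W$, problem (1) is not geodesically convex.

Wang, Borsoi, Richard and Sayed [1] analyze Riemannian diffusion adaptation for geodesically non-convex costs and apply it to the fixed-rank manifold. Their theory assumes that all iterates remain in a small convex set of bounded curvature. Their linear rate also assumes that the network has entered a region where a local Polyak–Łojasiewicz inequality holds. The fixed-rank manifold, however, is incomplete, and its curvature diverges near matrices of lower rank. This leaves two questions open. Do agents that start from unrelated matrices ever agree? Can they find the global solution?

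### A. Related work

Diffusion strategies [2] were carried to manifolds in [3] and studied for non-convex costs in [1]. Later work established linear contraction of intrinsic averaging under positive curvature [4], [5], exact finite-time stationarity [5], and gradient tracking for geodesically convex aggregate costs [6]. These analyses are local in the geometry. Projection methods on compact submanifolds [7] start near consensus. Such restrictions have a cause: consensus flows on closed, multiply connected manifolds can have stable states of disagreement [8].

For low-rank models, decentralized factorized gradient descent solves matrix sensing from a small random initialization when the measurements are nearly isometric [9]. Averaging followed by a truncated singular value decomposition (SVD) is used in decentralized low-rank adaptation [10].

The closest global results are centralized. Write $\kappa=L/\nu$. Iterative hard thresholding with step size of order $1/L$ converges from every initialization when $R\gtrsim\kappa^2r$ [11], [12]. With a step size $\mu$, the same argument asks for $R\gtrsim r/(\mu\nu)^2$. It therefore does not reach the small step sizes that suppress gradient noise, and the stochastic guarantees of [13] retain a noise floor. For positive semidefinite factorizations, $\kappa^2r$ is also the order of rank that eliminates spurious local minima [14].

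Axiotis and Sviridenko [15] obtained rank of order $\kappa r$, up to a logarithmic term, using exact gradients and an adaptive regularizer. Their function-value guarantee does not need a low-rank minimizer. We do need one, at least approximately, but we reach the order $\kappa r$ over a network, with streaming data, arbitrarily small steps and no auxiliary variables. Table I summarizes the comparison.

**Table I.** Settings and guarantees.

| Work | Network | Streaming | Restriction | Guarantee |
|---|---|---|---|---|
| [1], [5] | yes | yes | convex region of bounded curvature | stationarity or local optimality for non-convex costs |
| [7] | yes | no | compact manifold, start near consensus | stationarity |
| [9] | yes | no | near-isometry, small random start | recovery |
| [11], [12] | no | no | $R\gtrsim\kappa^2r$, large step | global |
| [15] | no | no | $R\gtrsim\kappa r$ plus a logarithmic term | global |
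| This work | yes | yes | convex risks, $R\gtrsim\kappa r+\sigma^2/(\nu s_o)^2$ | global, error $O(\mu/K)+o(\mu)$ |

The shrinkage operation is borrowed from streaming algorithms. Subtracting a common amount from all counters is the idea of Misra and Gries [16], and matrix versions appear in [17], [18]. Sparing the largest singular values was proposed in [19]. Our treatment of gradient noise and heterogeneity follows standard Euclidean arguments [20], [21].

### B. Contributions

First, we prove that low-rank diffusion reaches approximate agreement linearly from every initialization, with constants that depend only on $K$, $R$ and the spectral gap (Theorem 1). This also holds for the truncated SVD.

Second, we construct a strongly convex function, comparable to the squared distance from a given matrix of rank $r\ll R$, that shrinkage never increases (Lemma 3). The non-convex constraint can then be handled much like a convex one. For convex risks with quadratic growth, and under the rank condition of Table I, this gives global linear convergence (Theorem 2) and a $K$-fold reduction of the leading steady-state error (Theorem 3).

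Third, we show that both parts of the rank condition are of the right order for our algorithm. We also show that the conclusion fails for the recursion of [1] (Proposition 1), so some change of algorithm is needed. Our numerical constants are very large and have not been optimized. The results identify orders of magnitude and are not tuning rules.

Section II collects matrix facts, and Section III states the algorithm and the assumptions. Sections IV and V treat agreement and convergence. Section VI gives applications, Section VII gives counterexamples, and Section VIII concludes.

## II. Background

We write $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ for the Frobenius inner product and norm. The operator and nuclear norms are $\|\cdot\|_{\rm op}$ and $\|\cdot\|_*$, and the singular values are $s_1(X)\ge s_2(X)\ge\cdots$. Throughout, $R=2q$ is even and $2\le R<\min\{m,n\}$. The set $\mathcal M$ is the closure of the manifold of matrices of rank $R$ [22].

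We use the Eckart–Young theorem and the inequalities of Weyl and von Neumann [23]. We also use the norm

$$
|G|\triangleq\Big(\sum_{i\le 3R}s_i(G)^2\Big)^{1/2}=\max\{\langle G,E\rangle:\ \|E\|\le1,\ \operatorname{rank}E\le3R\}\le\|G\|.
$$

For $h\ge0$, the map $\mathcal T_h$ replaces each singular value $s_i$ by $(s_i-h)_+$. It is nonexpansive. The function $\|\mathcal T_hX\|^2$ is the squared distance from $X$ to the operator-norm ball of radius $h$, so it is convex with gradient $2\mathcal T_hX$.

## III. The algorithm and assumptions

### A. Diffusion with partial shrinkage

Given an SVD $Y=\sum_is_iu_iv_i^{\mathsf T}$, define

$$
\mathcal S(Y)\triangleq\sum_{i\le q}s_iu_iv_i^{\mathsf T}+\sum_{q<i\le R}(s_i-\theta)u_iv_i^{\mathsf T},\qquad\theta\triangleq s_{R+1}(Y). \tag{2}
$$

All results hold for any measurable choice of SVD. Starting from arbitrary matrices $W_{k,0}\in\mathcal M$, the agents run

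$$
\boxed{\begin{aligned}
\phi_{k,t}&=\mathcal S\big(W_{k,t-1}-\mu g_{k,t}\big),\qquad g_{k,t}=\nabla Q(W_{k,t-1};x_{k,t}),\\
W_{k,t}&=\mathcal S\Big(\sum_{\ell=1}^Ka_{\ell k}\phi_{\ell,t}\Big).
\end{aligned}} \tag{3}
$$

This is the adapt-then-combine structure of [1], with one exchange per iteration. The combination step size $\alpha$ and the weight matrix $C$ of [1] are included by taking $A=[a_{\ell k}]=(1-\alpha)I+\alpha C$.

For a tangent displacement $E$ at a matrix of rank $R$, we have $\theta=O(\|E\|^2)$. In that case $\mathcal S$ agrees with any retraction to first order. The essential change is that (3) uses the Euclidean gradient. Its normal component, which a Riemannian step discards, determines how much the lower half of the spectrum is shrunk. This frees rank for directions that the estimate is missing.

### B. Modeling conditions

**Assumption 1 (Network).** The matrix $A$ is symmetric and doubly stochastic, and $\lambda\triangleq\|A-\frac1K\mathbf 1\mathbf 1^{\mathsf T}\|_{\rm op}<1$. We set $\gamma\triangleq1-\lambda^2$.

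Only this assumption is used in Section IV. For the remaining ones, fix a target matrix $Z$ of rank $r\ge1$, set $s_o\triangleq s_r(Z)$, and define

$$
B_k(W)\triangleq J_k(W)-J_k(Z)-\langle\nabla J_k(Z),W-Z\rangle .
$$

**Assumption 2 (Convexity and aggregate growth).** Each $J_k$ is convex and differentiable on $\mathbb R^{m\times n}$. For some $\nu>0$,

$$
\frac1K\sum_kB_k(W)\ge\frac\nu2\|W-Z\|^2\qquad\text{for all }W\in\mathcal M. \tag{4}
$$

**Assumption 3 (Stochastic gradients).** The samples are independent across agents and i.i.d. over time, and $\mathbb E\nabla Q(W;x_k)=\nabla J_k(W)$. For some $L\ge\nu$ and $\sigma\ge0$, all $k$ and all $W\in\mathcal M$,

$$
\mathbb E|\nabla Q(W;x_k)-\nabla Q(Z;x_k)|^2\le2LB_k(W),\qquad\mathbb E|\nabla Q(Z;x_k)|^2\le\sigma^2. \tag{5}
$$

The first inequality in (5) is the expected smoothness condition of [20], restricted to low rank. It holds whenever the losses are convex and $L$-smooth. The constant $\sigma$ accounts for both noise and heterogeneity. No individual agent needs to be able to identify $Z$.

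We put $\kappa\triangleq L/\nu$ and $\beta\triangleq|\nabla J(Z)|$. Thus $\beta=0$ exactly when $Z$ minimizes $J$ over all matrices. Finally, $\rho$ denotes the smaller of $R+1$ and the largest possible rank of a stochastic gradient.

## IV. Network agreement

We measure disagreement and gradient size by

$$
\delta_t^2\triangleq\frac1K\sum_k\|W_{k,t}-\bar W_t\|^2,\qquad G_t^2\triangleq\frac1K\sum_k\|g_{k,t}\|^2,
$$

where $\bar W_t$ is the arithmetic mean of the estimates.

### A. Averaging contracts a volume

Projection onto $\mathcal M$ can increase distances, so the usual variance argument is unavailable. We track a different quantity. Stack $X_1,\dots,X_K$ vertically into $\mathbf X\in\mathbb R^{Km\times n}$, let $\mathbf A=A\otimes I_m$, and define

$$
\operatorname{vol}(\mathbf X)\triangleq\prod_{i=1}^{R+1}s_i(\mathbf X).
$$

This volume vanishes exactly when the rows of all the agents' matrices lie in one subspace of dimension $R$.

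**Lemma 1.** *Under Assumption 1, if $X_1,\dots,X_K\in\mathcal M$, then $\operatorname{vol}(\mathbf A\mathbf X)\le e^{-\gamma/2}\operatorname{vol}(\mathbf X)$.*

*Proof.* See Appendix A.

Shrinkage multiplies each block on the left by a contraction, so it cannot undo this decrease. Once the agents share a row space, averaging no longer raises the rank, and the combination step is linear.

### B. Agreement from every initialization

**Theorem 1.** *Under Assumption 1, there are numbers $t_o=O\big(R\gamma^{-1}\log(KR/\gamma)\big)$ and $\Lambda\le\operatorname{poly}(K,R,1/\gamma)$, depending only on $K,R,\gamma$, with the following property. For every initialization in $\mathcal M$ and every sequence of matrices $g_{k,t}$, recursion (3) satisfies*

$$
\delta_t\le\Lambda\Big(2^{-t/t_o}\delta_0+\mu\sum_{j=1}^t2^{-(t-j)/t_o}G_j\Big). \tag{6}
$$

*If $\mu=0$, all agents converge to a common matrix. The same statements hold when $\mathcal S$ is replaced by the rank-$R$ truncated SVD.*

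*Proof.* See Appendix B.

With bounded gradients, (6) gives the $O(\mu^2)$ agreement level of [1] without any condition on curvature, injectivity radius or the location of the iterates.

## V. Convergence analyses

Let $\mathcal E_t\triangleq\frac1K\sum_k\|W_{k,t}-Z\|^2$ and $\mathrm{MSD}_t\triangleq\mathbb E\,\mathcal E_t$.

### A. Effect of one shrinkage

Let $Z=U_o\Sigma_oV_o^{\mathsf T}$ be a compact SVD, and define

$$
D(X)\triangleq\sum_{i\le R+1}s_i(X)-\langle U_oV_o^{\mathsf T},X\rangle,\qquad b(e)\triangleq\frac{e^2}{s_o+e/\sqrt r}\quad(e\ge0).
$$

The function $D$ is convex and nonnegative, and $D(Z)=0$. If $r\le R/4$, it is Lipschitz with constant $\sqrt{R+1}+\sqrt r\le2\sqrt R$. Moreover,

$$
D(X+E)-D(X)\le2\sqrt\rho\,|E|\qquad\text{if }\min\{\operatorname{rank}E,R+1\}\le\rho. \tag{7}
$$

The function $b$ satisfies

$$
\tfrac12\min\{\sqrt r\,e,\ e^2/s_o\}\le b(e)\le\min\{\sqrt r\,e,\ e^2/s_o\}. \tag{8}
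$$

**Lemma 2.** *Let $r\le R/4$. For a matrix $Y$, put $N=Y-\mathcal S(Y)$, $\theta=s_{R+1}(Y)$ and $Y_\tau=Y-\tau N$. For all $\tau\in[0,1]$ and $h\ge0$,*

$$
\frac{d}{d\tau}D(Y_\tau)\le-\frac R4\theta,\qquad\langle N,\mathcal T_hZ\rangle\le8\theta\,b(\|Y_\tau-Z\|). \tag{9}
$$

*Proof.* See Appendix C.

The second inequality, with $h=0$, limits how far shrinkage can move an estimate away from $Z$. The first shows that any such move is accompanied by a decrease of $D$ proportional to $R$. The truncated SVD has no such property.

### B. A convex potential for the rank constraint

We combine the two effects in the function

$$
V(X)\triangleq\|X-Z\|^2+\frac{128}R\,b(\|X-Z\|)\,D(X). \tag{10}
$$

**Lemma 3.** *Suppose $R\ge2^{20}r$, and let $\epsilon\triangleq256\sqrt\rho/R$.*

1. *For every $X$, $\ \|X-Z\|^2\le V(X)\le\frac54\|X-Z\|^2$.*
2. *For every $Y$, $\ V(\mathcal S(Y))\le V(Y)-\|Y-\mathcal S(Y)\|^2$.*
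3. *For every random matrix $X$ with finitely many values, $\ V(\mathbb EX)\le\mathbb EV(X)-\frac12\mathbb E\|X-\mathbb EX\|^2$.*
4. *There is a $\frac54$-Lipschitz map $\Gamma(X)=(1+\omega(X))(X-Z)$, with scalar $0\le\omega\le\frac14$, such that for every $X$ and every $E$ as in (7),*

$$
V(X+E)\le V(X)+2\langle E,\Gamma(X)\rangle+\epsilon\,b(\|X-Z\|)\|E\|+2\|E\|^2 .
$$

*Proof.* See Appendix D.

Part 2 has the form of the Pythagorean inequality for projection onto a convex set, which underlies convex constrained consensus [24]. Part 3 shows that averaging also decreases $V$. The price of non-convexity is the term containing $\epsilon$ in part 4.

### C. Global linear convergence

**Theorem 2.** *Let Assumptions 1–3 hold and put $c_0=2^{26}$. Suppose that*

$$
R\ge c_0r,\qquad R^2\ge c_0\,\rho\,\kappa r,\qquad0<\mu\le\frac\gamma{24L}. \tag{11}
$$

*Then, for every initialization in $\mathcal M$ and every $t\ge0$,*

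$$
\mathrm{MSD}_t\le\frac54\Big(1-\frac{\mu\nu}8\Big)^t\mathrm{MSD}_0+\frac{424\,\mu\sigma^2}{\gamma\nu}+\frac{1024\,\beta^2}{\nu^2}+\frac{c_0\,\rho\,r\sigma^2}{\nu^2R^2}. \tag{12}
$$

*The last term is absent if, in addition,*

$$
R^2\ge c_0\,\rho\,\frac{\sigma^2}{\nu^2s_o^2}. \tag{13}
$$

*Proof.* See Appendix E.

Since $\rho\le2R$, all the rank conditions hold when

$$
R\ge2c_0\Big(\kappa r+\frac{\sigma^2}{\nu^2s_o^2}\Big). \tag{14}
$$

This requirement does not involve the step size, the graph, the initialization or the largest singular value of $Z$. For rank-one stochastic gradients, a rank of order $r+\sqrt{\kappa r}+\sigma/(\nu s_o)$ suffices.

If $\sigma=0$, then $\beta=0$ and convergence is exact. With $\mu=\gamma/(24L)$, each digit of accuracy then costs $O(\kappa/\gamma)$ iterations, however ill-conditioned $Z$ is. The term in $\beta$ covers minimizers that are only approximately of low rank.

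### D. Steady-state gain from cooperation

Bound (12) does not show that the agents average out each other's noise. To see this one must follow $\bar W_t$, although shrinkage acts on the individual estimates. The mismatch is of order $\mu^2$ per iteration, the same order as the noise. The next lemma makes it smaller by ignoring singular values below a level $h\gg\mu$.

**Lemma 4.** *For a matrix $Y$, put $N=Y-\mathcal S(Y)$ and $\theta=s_{R+1}(Y)$. For every $X$ and $h>0$,*

$$
\langle N,\mathcal T_hX\rangle\ge-\min\Big\{\|N\|\,\|X-Y\|,\ \frac{\theta\|X-Y\|^2}{2h}\Big\}.
$$

*Proof.* See Appendix F.

**Theorem 3.** *Let Assumptions 1–3, (11) and (13) hold, with $\nabla J(Z)=0$. Put $\sigma_s^2\triangleq\frac1K\sum_k\mathbb E\|\nabla Q(Z;x_k)-\nabla J_k(Z)\|^2$. For every initialization in $\mathcal M$,*

$$
\limsup_{t\to\infty}\mathrm{MSD}_t\le\frac{5\mu\sigma_s^2}{\nu K}+o(\mu) \tag{15}
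$$

*as $\mu\to0$ with the problem, the network and $R$ fixed.*

*Proof.* See Appendix G.

Up to a numerical factor, the leading term is the standard bound for centralized stochastic gradient descent on a $\nu$-strongly convex risk with $K$ samples per step. It contains neither the spectral gap nor the local gradients $\nabla J_k(Z)$.

## VI. Example applications

### A. Matrix completion from streaming rows

Consider the row-sampling loss used in [1]. Agent $k$ draws an index $i$ with probability $\pi_{k,i}$ and observes $y=Z(i,:)+z$. Given $i$, the noise $z$ has mean zero and second moment at most $n\sigma_z^2$. The loss is $\frac12\|W(i,:)-y\|^2$.

Provided that every row is observed by some agent, Assumptions 2 and 3 hold with

$$
L=1,\quad\rho=1,\quad\beta=0,\quad\sigma^2=n\sigma_z^2,\quad\nu=\min_i\frac1K\sum_k\pi_{k,i}.
$$

If the network covers the rows evenly, then $\nu=1/m$. Theorems 2 and 3 apply once $R$ exceeds a universal multiple of $\sqrt{mr}+m\sqrt n\,\sigma_z/s_o$. Different agents may observe disjoint sets of rows.

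### B. Matrix sensing

Let $J_k(W)=\frac12\|\mathcal A_k(W-Z)\|^2$ for linear maps $\mathcal A_k$, with exact local gradients. Suppose that every $E$ of rank at most $3R$ satisfies

$$
\max_k\|\mathcal A_kE\|^2\le L\|E\|^2,\qquad\frac1K\sum_k\|\mathcal A_kE\|^2\ge\nu\|E\|^2 .
$$

Then $|\mathcal A_k^*\mathcal A_kE|\le\sqrt L\|\mathcal A_kE\|$, so (5) holds with $\sigma=0$. If $R\ge2c_0\kappa r$ and $\mu\le\gamma/(24L)$, every agent converges linearly to $Z$ from every initialization.

In both examples, $L$ describes the gradient of one agent in one iteration. If that gradient carries very little information, as with a single observed entry, the required rank can exceed $\min\{m,n\}$, and the theorems do not apply.

## VII. Counterexamples

**Proposition 1.** *Let $R\ge2r$ and $\min\{m,n\}\ge2R+r+1$. On every network satisfying Assumption 1, there are problems satisfying Assumptions 2 and 3 with $\beta=0$ and with each of the following properties.*

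1. *Here $\sigma=0$ and $\kappa\le9\sqrt{R/r}$, and $J$ has a strict local minimizer on the rank-$R$ manifold at distance $\sqrt2\|Z\|$ from $Z$.*
2. *Here $\sigma=0$ and $\kappa\le8R/r$, and recursion (3) has a fixed point at distance $\sqrt2\|Z\|$ from $Z$ for every $\mu\le1/L$.*
3. *Here $L=\nu=1$ and $\sigma^2=4(2R+1)s_o^2$, and recursion (3) started at zero has $\mathcal E_t\ge rs_o^2$ for all $t$ and all $\mu>0$.*

*Proof.* See Appendix H.

In part 1 the agents have identical risks. If they start at the spurious minimizer, the recursion of [1] stays there, whichever retraction it uses. Yet (14) holds once $R/r$ exceeds a universal constant, and (3) then converges to $Z$ from the same point. Theorem 2 is therefore not a consequence of a benign landscape.

Parts 2 and 3 show that neither term of (14) can be reduced by more than a constant factor for (3). Part 3 also attains the order of the last term in (12) when $\rho=R+1$.

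## VIII. Conclusion

A partial shrinkage of singular values makes the rank constraint compatible with a strongly convex potential. For convex risks with aggregate quadratic growth and a sufficient rank budget, low-rank diffusion then converges globally. Its steady-state error has the order of the centralized bound. Agreement needs no assumption on the risks.

The remainder in (15) is not quantified, and the lower bounds concern recursion (3) rather than all low-memory algorithms. Practical constants and a numerical evaluation remain to be obtained.

## Appendix A. Proof of Lemma 1

Assume $\operatorname{vol}(\mathbf A\mathbf X)>0$. Let the columns of $O$ be the $R+1$ leading right singular vectors of $\mathbf A\mathbf X$. Write $\mathbf XO=\mathbf PM$, where $\mathbf P$ has orthonormal columns and $M$ is invertible. Since $\det(M)^2\le\operatorname{vol}(\mathbf X)^2$,

$$
\operatorname{vol}(\mathbf A\mathbf X)^2\le\operatorname{vol}(\mathbf X)^2\det(\mathbf P^{\mathsf T}\mathbf A^2\mathbf P).
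$$

The blocks $P_k=X_kOM^{-1}$ have rank at most $R$, and $\sum_kP_k^{\mathsf T}P_k=I$. Let $\bar P$ be their mean. A square matrix of rank at most $R$ has trace at most $\sqrt R$ times its Frobenius norm. Hence

$$
K\|\bar P\|^2=\sum_k\operatorname{tr}(P_k\bar P^{\mathsf T})\le\sqrt{RK}\Big(\sum_k\|P_k\bar P^{\mathsf T}\|^2\Big)^{1/2}=\sqrt{RK}\,\|\bar P\|,
$$

so $K\|\bar P\|^2\le R$. Because $A^2\preceq\lambda^2I+\frac\gamma K\mathbf 1\mathbf 1^{\mathsf T}$,

$$
\operatorname{tr}(\mathbf P^{\mathsf T}\mathbf A^2\mathbf P)\le\lambda^2(R+1)+\gamma R=R+1-\gamma .
$$

By the arithmetic–geometric mean inequality, the determinant is at most $(1-\frac\gamma{R+1})^{R+1}\le e^{-\gamma}$. ∎

## Appendix B. Proof of Theorem 1

Both $\mathcal S$ and the truncated SVD map $Y$ to a matrix in $\mathcal M$ obtained by multiplying $Y$ on the left by a contraction. For both maps, the residual has operator norm $s_{R+1}(Y)$ and rank at most $\operatorname{rank}Y$. Its Frobenius norm is at most $\sqrt R\operatorname{dist}(Y,\mathcal M)$. We use only these properties.

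*Step 1: one iteration.* Let $\mathbf W_t$ and $\boldsymbol\Phi_t$ be the stacked iterates, and put

$$
d_t=\sqrt K\delta_t,\qquad\eta_t=s_{R+1}(\mathbf W_t),\qquad p_t=\|\boldsymbol\Phi_t-\mathbf W_{t-1}\|\le2\mu\sqrt{RK}\,G_t .
$$

Stacking $K$ copies of $W_{j,t}$ gives a matrix of rank at most $R$. Its squared distance from $\mathbf W_t$, averaged over $j$, is $2d_t^2$. Together with Weyl's inequality, this gives

$$
\eta_t\le\sqrt2\,d_t,\qquad\eta_t\le s_{R+1}(\boldsymbol\Phi_t)\le\eta_{t-1}+p_t. \tag{16}
$$

Each block of $\mathbf A\boldsymbol\Phi_t$ has rank at most $KR$, and its $(R+1)$-th singular value is at most $s_{R+1}(\boldsymbol\Phi_t)$. With $M=K\sqrt R$, we obtain

$$
\mathbf W_t=\mathbf A\mathbf W_{t-1}+\mathbf U_t,\qquad\|\mathbf U_t\|\le M\eta_{t-1}+2Mp_t. \tag{17}
$$

We have $\|(\mathbf A^t-I)\mathbf W_0\|\le2d_0$. Unrolling (17) and using (16) therefore yields, for $t\ge1$,

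$$
\|\mathbf W_t-\mathbf W_0\|\le4tM\Big(d_0+\sum_{j\le t}p_j\Big),\qquad d_t\le5tM\Big(d_0+\sum_{j\le t}p_j\Big). \tag{18}
$$

*Step 2: one window.* Let $T$ be the smallest positive integer for which $\zeta\triangleq\exp(1-\frac{\gamma T}{2R+2})$ satisfies $26\zeta T^2M^2\le1$. Put $t_o=2T$, which has the stated order, and $p=\sum_{j\le2T}p_j$.

Suppose $\eta_T>2p$. By (16), $\eta_t>p$ for all $t\le T$, so $\sum_{t\le T}p_t/\eta_{t-1}\le1$. Lemma 1 and Weyl's inequality give

$$
\operatorname{vol}(\mathbf W_t)\le e^{-\gamma/2}\operatorname{vol}(\boldsymbol\Phi_t)\le e^{-\gamma/2}(1+p_t/\eta_{t-1})^{R+1}\operatorname{vol}(\mathbf W_{t-1}).
$$

Hence $\operatorname{vol}(\mathbf W_T)\le\zeta^{R+1}\operatorname{vol}(\mathbf W_0)$. In the other direction, Weyl's inequality gives

$$
\operatorname{vol}(\mathbf W_0)\le\big(1+\|\mathbf W_T-\mathbf W_0\|/\eta_T\big)^{R+1}\operatorname{vol}(\mathbf W_T).
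$$

Since $\operatorname{vol}(\mathbf W_T)>0$ and $\zeta\le\frac12$, it follows that $\eta_T\le2\zeta\|\mathbf W_T-\mathbf W_0\|$.

Whether or not $\eta_T>2p$, (16) and (18) now show that

$$
\eta_t\le3p+8\zeta TM(d_0+p)\qquad(T\le t\le2T).
$$

Using (17), (18) and $\lambda^T\le\zeta$, we conclude that

$$
d_{2T}\le\lambda^Td_T+\sum_{t=T+1}^{2T}\|\mathbf U_t\|\le13\zeta T^2M^2(d_0+p)+5TMp\le\tfrac12d_0+6TMp .
$$

*Step 3: all times.* Apply this bound on consecutive windows of length $t_o$, and apply (18) on the last incomplete window. This proves (6) with $\Lambda=O(T^2M^2\sqrt R)$. If $\mu=0$, then (16) and (17) show that $\sum_t\|\mathbf U_t\|<\infty$, so the mean converges as well. ∎

## Appendix C. Proof of Lemma 2

The matrix $Y_\tau$ has the same singular vectors as $Y$. Its singular values are $s_i$ for $i\le q$, then $s_i-\tau\theta$ for $q<i\le R+1$, and then $(1-\tau)s_i$. They remain in decreasing order. The sum of the first $R+1$ therefore decreases at rate $(q+1)\theta$.

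Since $\|N\|_{\rm op}=\theta$, we have $\langle U_oV_o^{\mathsf T},N\rangle\le r\theta$. The derivative of $D(Y_\tau)$ is thus at most $-(q+1-r)\theta\le-R\theta/4$.

Let $P$ and $P'$ project onto the orthogonal complements of the first $q$ left and right singular vectors, so that $N=PNP'$. Put $e=\|Y_\tau-Z\|$. Since $q\ge r$, the Eckart–Young theorem gives $\|PY_\tau\|\le e$. Hence $\|PZ\|\le2e$, and likewise $\|ZP'\|\le2e$.

Write $\mathcal T_hZ=ZMZ$ with $M=V_o\Sigma_o^{-2}(\Sigma_o-hI)_+U_o^{\mathsf T}$. This matrix has rank at most $r$, with $\|M\|_{\rm op}\le1/s_o$ and $\|MZ\|_{\rm op}\le1$. By (8),

$$
\langle N,\mathcal T_hZ\rangle\le\theta\|PZMZP'\|_*\le\theta\min\{2\sqrt r\,e,\ 4e^2/s_o\}\le8\theta\,b(e).\qquad∎
$$

## Appendix D. Proof of Lemma 3

We have

$$
b'(e)=\sqrt r\Big(1-\frac{s_o^2}{(s_o+e/\sqrt r)^2}\Big).
$$

This function is increasing and concave, with $b'(0)=0$ and $b'\le\sqrt r$. Consequently $b$ is convex, $b'(e)/e$ is decreasing, and $0\le b''(e)\le b'(e)/e\le\sqrt r/e$.

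Define $H(x)=\frac{128}Rb(\sqrt x)$. It is increasing and concave, and

$$
H'(e^2)=\frac{64\,b'(e)}{Re}\le\frac{64\sqrt r}{Re}. \tag{19}
$$

Write $e=\|X-Z\|$, so that $V=e^2+H(e^2)D$, and put $\omega(X)=H'(e^2)D(X)$. Recall that $D(X)\le2\sqrt R\,e$ and $256\sqrt{r/R}\le\frac14$. These bounds, with (8) and (19), give part 1 and $0\le\omega\le\frac14$.

*Part 2.* Along the path of Lemma 2, $\langle N,Y_\tau\rangle\ge(1-\tau)\|N\|^2$. With $e=\|Y_\tau-Z\|$, inequality (9) for $h=0$ gives

$$
\frac{d}{d\tau}e^2\le-2(1-\tau)\|N\|^2+16\theta b(e).
$$

Therefore

$$
\frac d{d\tau}V(Y_\tau)=(1+\omega)\frac{d}{d\tau}e^2+H(e^2)\frac d{d\tau}D(Y_\tau)\le-2(1-\tau)\|N\|^2+(20-32)\theta b(e).
$$

Integrating over $[0,1]$ proves the claim.

*Part 3.* The functions $f(X)=b(\|X-Z\|)$ and $D$ are nonnegative and convex, with Lipschitz constants $\sqrt r$ and $2\sqrt R$. Let $v=\mathbb E\|X-\mathbb EX\|^2$. Then

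$$
\mathbb E[fD]=\mathbb Ef\,\mathbb ED+\operatorname{Cov}(f,D)\ge f(\mathbb EX)D(\mathbb EX)-2\sqrt{rR}\,v .
$$

Multiply by $128/R$ and add $\mathbb E\|X-Z\|^2=\|\mathbb EX-Z\|^2+v$. This gives $\mathbb EV(X)\ge V(\mathbb EX)+\frac34v$.

*Part 4.* Put $e_+=\|X+E-Z\|$. By concavity of $H$ and (7),

$$
\begin{aligned}
V(X+E)-V(X)&=e_+^2-e^2+\big(H(e_+^2)-H(e^2)\big)D(X)+H(e_+^2)\big(D(X+E)-D(X)\big)\\
&\le(1+\omega)\big(2\langle E,X-Z\rangle+\|E\|^2\big)+\epsilon\big(b(e)+\sqrt r\|E\|\big)\|E\| .
\end{aligned}
$$

Since $\epsilon\sqrt r\le\frac12$, the stated inequality follows.

It remains to bound the Lipschitz constant of $\Gamma$. The map $X\mapsto H'(e^2)(X-Z)$ has norm at most $64\sqrt r/R$. Its derivative has eigenvalues $64b'(e)/(Re)$ and $64b''(e)/R$, both in $[0,64\sqrt r/(Re)]$. Its product with $D$ is therefore Lipschitz with constant at most $256\sqrt{r/R}\le\frac14$. ∎

## Appendix E. Proof of Theorem 2

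Fix one iteration, condition on the past, and omit time indices. A superscript $+$ marks the next iterate, and $\operatorname{avg}$ denotes an average over agents. Put

$$
e_k=\|W_k-Z\|,\qquad\mathcal V=\operatorname{avg}V(W_k),\qquad\mathcal B=\operatorname{avg}B_k(W_k).
$$

By (5) and Jensen's inequality, $|\nabla J_k(Z)|\le\sigma$ and $|\nabla B_k(W)|^2\le2LB_k(W)$ on $\mathcal M$. Also,

$$
\mathbb E|g_k|\le\sqrt{2LB_k(W_k)}+\sigma,\qquad\mathbb E|g_k|^2\le4LB_k(W_k)+2\sigma^2. \tag{20}
$$

*Step 1: aggregate growth.* By convexity,

$$
B_k(W_j)\le B_k(W_k)+\sqrt{2LB_k(W_j)}\,\|W_j-W_k\| .
$$

Hence $B_k(W_j)\le2B_k(W_k)+2L\|W_j-W_k\|^2$. Averaging over $j,k$ and using (4), we get

$$
\nu\mathcal E\le4\mathcal B+8L\delta^2. \tag{21}
$$

*Step 2: adaptation.* Let $Y=W_k-\mu g_k$. Let $P$ project onto the span of the columns of $W_k$, the columns of $Z$, and the $R+1$ leading left singular vectors of $Y$. Define $P'$ in the same way for rows. Both projectors have rank at most $3R$.

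The matrix $PYP'=W_k-\mu Pg_kP'$ has an SVD with the same $R+1$ leading triplets as $Y$. For this SVD, $\mathcal S(PYP')=\phi_k$. Moreover,

$$
\|Pg_kP'\|\le|g_k|,\qquad\langle Pg_kP',\Gamma(W_k)\rangle=\langle g_k,\Gamma(W_k)\rangle .
$$

With $N_k=PYP'-\phi_k$, parts 2 and 4 of Lemma 3 give

$$
V(\phi_k)+\|N_k\|^2\le V(W_k)-2\mu\langle g_k,\Gamma(W_k)\rangle+\mu\epsilon\,b(e_k)|g_k|+2\mu^2|g_k|^2. \tag{22}
$$

The mean of $g_k$ is $\nabla B_k(W_k)+\nabla J_k(Z)$. Convexity gives $\langle\nabla B_k(W_k),\Gamma(W_k)\rangle\ge B_k(W_k)$. For the other part, note that $\Gamma(W_k)-\Gamma(W_j)$ has rank at most $3R$. Thus

$$
\begin{aligned}
\operatorname{avg}_k\langle\nabla J_k(Z),\Gamma(W_k)\rangle
&=\operatorname{avg}_{k,j}\langle\nabla J_k(Z),\Gamma(W_k)-\Gamma(W_j)\rangle+\operatorname{avg}_j\langle\nabla J(Z),\Gamma(W_j)\rangle\\
&\ge-2\sigma\delta-2\beta\sqrt{\mathcal E}.
\end{aligned}\tag{23}
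$$

*Step 3: combination.* Let $Y_k'=\sum_\ell a_{\ell k}\phi_\ell$, and let $\delta_\phi$ be the disagreement of the $\phi_k$. Then

$$
\operatorname{avg}_k\sum_\ell a_{\ell k}\|\phi_\ell-Y_k'\|^2=\operatorname{avg}\|\phi_k\|^2-\operatorname{avg}\|Y'_k\|^2\ge\gamma\delta_\phi^2 .
$$

Parts 2 and 3 of Lemma 3 yield $\mathcal V^+\le\operatorname{avg}V(\phi_k)-\frac\gamma2\delta_\phi^2$. The triangle inequality gives

$$
\delta^2\le3\big(\delta_\phi^2+\operatorname{avg}\|N_k\|^2+\mu^2\operatorname{avg}|g_k|^2\big).
$$

Combining these two bounds with (8), (20), (22) and (23), we obtain

$$
\begin{aligned}
\mathbb E\mathcal V^+\le{}&\mathcal V-2\mu\mathcal B-\frac\gamma6\delta^2+4\mu\sigma\delta+4\mu\beta\sqrt{\mathcal E}+10\mu^2L\mathcal B+5\mu^2\sigma^2\\
&+\mu\epsilon\sqrt{2Lr\,\mathcal B\mathcal E}+\mu\epsilon\sigma\min\{\sqrt{r\mathcal E},\ \mathcal E/s_o\}.
\end{aligned}\tag{24}
$$

*Step 4: absorbing the errors.* Condition (11) implies $\epsilon\sqrt{2\kappa r}\le\frac14$, and (13) implies $\epsilon\sigma\le\nu s_o/32$. Set $\chi=0$ if (13) holds and $\chi=1$ otherwise. Then

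$$
\epsilon\sqrt{2Lr\,\mathcal B\mathcal E}\le\frac{\mathcal B}2+\frac{\nu\mathcal E}{32},\qquad
\epsilon\sigma\min\Big\{\sqrt{r\mathcal E},\frac{\mathcal E}{s_o}\Big\}\le\frac{\nu\mathcal E}{32}+\frac{8\chi\epsilon^2\sigma^2r}\nu. \tag{25}
$$

We also have

$$
4\mu\sigma\delta\le\frac{\gamma\delta^2}{12}+\frac{48\mu^2\sigma^2}\gamma,\qquad4\beta\sqrt{\mathcal E}\le\frac{\nu\mathcal E}{32}+\frac{128\beta^2}\nu,\qquad10\mu L\le\frac12 .
$$

After these substitutions in (24), the terms in $\mathcal B$ sum to at most $-\mu\mathcal B$. By (21) and (11), $-\mu\mathcal B\le-\mu\nu\mathcal E/4+\gamma\delta^2/12$. The terms in $\delta^2$ now cancel, and those in $\mathcal E$ sum to $-\frac5{32}\mu\nu\mathcal E\le-\frac18\mu\nu\mathcal V$. Therefore

$$
\mathbb E\mathcal V^+\le\Big(1-\frac{\mu\nu}8\Big)\mathcal V+\frac{53\mu^2\sigma^2}\gamma+\frac{128\mu\beta^2}\nu+\frac{8\chi\mu\epsilon^2\sigma^2r}\nu .
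$$

Iterating and using $\mathcal E\le\mathcal V\le\frac54\mathcal E$ proves (12). ∎

## Appendix F. Proof of Lemma 4

The matrices $N$ and $\mathcal T_hY$ have common singular vectors, so $\langle N,\mathcal T_hY\rangle\ge0$. Nonexpansiveness of $\mathcal T_h$ gives the first bound.

For the second, write $\tilde X=\begin{pmatrix}0&X\\X^{\mathsf T}&0\end{pmatrix}$, and define $\tilde Y$ and $\tilde N$ likewise. Let $\Pi$ be the spectral projector of $\tilde Y$ onto $(-\infty,0]$. Then $\tilde N\succeq-\theta\Pi$.

For a singular triplet $(s_i,u_i,v_i)$ of $X$ with $s_i>0$, put $z_i=(u_i;v_i)/\sqrt2$. From $(s_iI-\tilde Y)z_i=(\tilde X-\tilde Y)z_i$ we get $s_i\|\Pi z_i\|\le\|(\tilde X-\tilde Y)z_i\|$. The $z_i$ are orthonormal, and $(s-h)_+/s^2\le1/(4h)$. Hence

$$
\langle N,\mathcal T_hX\rangle=\sum_i(s_i-h)_+\,z_i^{\mathsf T}\tilde Nz_i\ge-\frac\theta{4h}\|\tilde X-\tilde Y\|^2=-\frac{\theta}{2h}\|X-Y\|^2.\qquad∎
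$$

## Appendix G. Proof of Theorem 3

We keep the notation of Appendix E. The letter $c$ denotes constants that may depend on everything except $\mu$ and $t$. In particular, $\|G\|\le c|G|$. Take $\mu\le1$ and $h=\mu^{4/5}$. For iteration $t$, put

$$
e=\|\bar W_{t-1}-Z\|,\qquad\Delta=\delta_{t-1}+\mu G_t .
$$

The iteration applies $\mathcal S$ to $2K$ matrices. Their inputs and outputs lie within $c\Delta$ of $\bar W$, and their residuals and thresholds are at most $c\Delta$. Let $\bar N$ and $\bar\theta$ be the sums of these residuals and thresholds, divided by $K$. With $\bar g=\operatorname{avg}g_k$, we have $\bar W^+=\bar W-\mu\bar g-\bar N$.

*Step 1: negligible terms.* Convexity gives $B_k(W)\le|\nabla B_k(W)|\,\|W-Z\|$, so $B_k(W)\le2L\|W-Z\|^2$ on $\mathcal M$. By (5), conditionally on the past,

$$
\mathbb E\|g_k-\nabla Q(Z;x_k)\|^2\le c\,e_k^2. \tag{26}
$$

Theorem 2 gives $\limsup_t\mathrm{MSD}_t=O(\mu)$. In (6), split each gradient into its value at $Z$ and the remainder. By Minkowski's inequality and (26),

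$$
\Delta\le\mu(\xi_t+\xi_t'),\qquad\limsup_t\mathbb E\xi_t'^2=O(\mu).
$$

Here $\xi_t$ is a geometrically weighted sum of the norms $\|\nabla Q(Z;x_{k,j})\|$, extended to all $j\le t$ using independent copies of the data. It has a finite second moment, and its law depends on neither $t$ nor $\mu$.

It follows that $\limsup_t\mathbb E[\Delta^2y_t]=o(\mu^2)$ whenever $0\le y_t\le1$ and $\limsup_t\mathbb Ey_t\to0$ as $\mu\to0$. Indeed, $\mathbb E[\xi_t^2y_t]\le u^2\mathbb Ey_t+\mathbb E[\xi_t^2;\xi_t>u]$ for every $u>0$. Define

$$
\Omega=\Delta^2\min\{1,\Delta/h\}+(\Delta+h)^2\min\{1,e+\Delta\}+\mu(\Delta+h)(e+\Delta)+\mu^2e^2 .
$$

The preceding observation, the Cauchy–Schwarz inequality and $h^2\sqrt\mu=o(\mu^2)$ give

$$
\limsup_t\mathbb E\,\Omega=o(\mu^2). \tag{27}
$$

*Step 2: a modified distance.* Define

$$
F(X)=\|\mathcal T_hX\|^2-\|\mathcal T_hZ\|^2-2\langle\mathcal T_hZ,X-Z\rangle .
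$$

This function is convex, with $2$-Lipschitz gradient $2(\mathcal T_hX-\mathcal T_hZ)$ and minimum $F(Z)=0$. Hence

$$
\|\mathcal T_hX-\mathcal T_hZ\|^2\le F(X)\le\|X-Z\|^2 .
$$

Write $F=F(\bar W)$, $F^+=F(\bar W^+)$ and $f=\sqrt F$. Then $e-ch\le f\le e$, and the same holds at the next iterate. Convexity and smoothness give

$$
F^+-F\le\Theta+2\langle\bar N,\mathcal T_hZ-\mathcal T_h\bar W^+\rangle,\qquad\Theta\triangleq-2\mu\langle\mathcal T_h\bar W-\mathcal T_hZ,\bar g\rangle+\mu^2\|\bar g\|^2 .
$$

Apply Lemmas 2 and 4 to each residual. Since $b'(y)\le c\min\{1,y\}$, replacing the argument of $b$ by $f$ costs at most $c\Omega$. We obtain

$$
F^+-F\le\Theta+16\,\bar\theta\,b(f)+c\Omega. \tag{28}
$$

*Step 3: cancelling the thresholds.* Let $\mathcal D=\operatorname{avg}D(W_k)$. By (7), Lemma 2 and convexity of $D$,

$$
\mathcal D^+-\mathcal D\le2\mu\sqrt\rho\,\operatorname{avg}|g_k|-\tfrac R4\bar\theta. \tag{29}
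$$

Use the potential $U=F+H(F)\mathcal D$, with $H$ from Appendix D. Its increment is

$$
U^+-U=F^+-F+\big(H(F^+)-H(F)\big)\mathcal D^++H(F)(\mathcal D^+-\mathcal D).
$$

Both $\mathcal D$ and $\mathcal D^+$ are within $c(\Delta+h)$ of $\mathcal D^\circ\triangleq\min\{D(\bar W),2\sqrt Rf\}$. The absolute value of $H(F^+)-H(F)$ is at most $c(\Delta+h)\min\{1,e+\Delta\}$. We may thus replace $\mathcal D^+$ by $\mathcal D^\circ$ in the middle term at a cost $c\Omega$.

By concavity, that term is then at most $\omega^\circ(F^+-F)$, where $\omega^\circ=H'(F)\mathcal D^\circ$. This factor is determined by the past and lies in $[0,\frac14]$ by (19). Inserting (28) and (29), the coefficient of $\bar\theta\,b(f)$ is at most $20-32<0$. Therefore

$$
U^+-U\le(1+\omega^\circ)\Theta+\mu\epsilon\,b(f)\operatorname{avg}|g_k|+c\Omega. \tag{30}
$$

*Step 4: expectations.* Because $\nabla J(Z)=0$, the conditional mean of $\bar g$ is $\operatorname{avg}\nabla B_k(W_k)$. Each $\nabla B_k(W_k)$ has norm at most $c(e+\delta)$. The matrix $\mathcal T_h\bar W-\mathcal T_hZ$ is within $c(\delta+h)$ of each $W_k-Z$. Independence gives $\mathbb E\|\operatorname{avg}\nabla Q(Z;x_k)\|^2=\sigma_s^2/K$. Together with (26), these facts imply, conditionally on the past,

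$$
\mathbb E\Theta\le-2\mu\mathcal B+\mu^2\sigma_s^2/K+c\,\mathbb E\Omega .
$$

Since $f^2\le\mathcal E$, inequalities (8), (20) and (25) with $\chi=0$ bound the conditional mean of the second term in (30) by $\mu\mathcal B/2+\mu\nu\mathcal E/16$. Using (21), we get

$$
\mathbb EU^+\le U-\frac5{16}\mu\nu\mathcal E+\frac{5\mu^2\sigma_s^2}{4K}+c\,\mathbb E\Omega .
$$

Comparison of $\mathcal D$ with $\mathcal D^\circ$ gives $U\le\frac54\mathcal E+ce(\Delta+h)$. Taking full expectations,

$$
\mathbb EU^+\le\Big(1-\frac{\mu\nu}4\Big)\mathbb EU+\frac{5\mu^2\sigma_s^2}{4K}+c\,\mathbb E\Omega .
$$

By (27), $\limsup_t\mathbb EU\le5\mu\sigma_s^2/(\nu K)+o(\mu)$. Finally, $\mathcal E=e^2+\delta^2\le U+che+\delta^2$, and the last two terms have limiting mean $o(\mu)$. ∎

## Appendix H. Proof of Proposition 1

All agents have the same risk. In parts 1 and 2 they use exact gradients of $J(W)=\frac12\langle W-Z,\mathcal H(W-Z)\rangle$ with $\mathcal H$ self-adjoint. If the spectrum of $\mathcal H$ lies in $[\nu,L]$, Assumptions 2 and 3 hold with $\sigma=0$.

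*Part 1.* Let $X=\sqrt{r/R}\operatorname{diag}(I_R,0)$ and $Z=\operatorname{diag}(0_R,I_r,0)$. These matrices are orthogonal and have equal norms. Define $\mathcal HX=X+Z$ and $\mathcal HZ=X+2Z$. On the orthogonal complement of their span, let $\mathcal H$ be multiplication by $3\sqrt{R/r}$. The spectrum lies in $[\frac13,3\sqrt{R/r}]$, and $\nabla J(X)=-Z$.

Matrices of rank $R$ near $X$ have the form

$$
W=\begin{pmatrix}M&E_2\\E_3&E_3M^{-1}E_2\end{pmatrix},\qquad M=\sqrt{r/R}\,I+E_1 .
$$

Up to third-order terms in $(E_1,E_2,E_3)$,

$$
J(W)-J(X)\ge\tfrac16\|E_1\|^2+\sqrt{R/r}\,\Big(\tfrac32\|E_2\|^2+\tfrac32\|E_3\|^2-\|E_2\|\|E_3\|\Big).
$$

The right side is at least a positive multiple of $\sum_i\|E_i\|^2$, so $X$ is a strict local minimizer.

*Part 2.* Let $X=\sqrt{r/q}\operatorname{diag}(I_q,0)$ and $Z=\operatorname{diag}(0_R,I_r,0)$. Put

$$
G=-\sqrt{\tfrac{2r}{q+r}}\operatorname{diag}(0_q,I_{q+r},0).
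$$

Then $\|G\|=\|X-Z\|$. The unit vectors $u,v$ in the directions of $X-Z$ and $G$ have inner product $a=\sqrt{r/(2q+2r)}$.

Define $\mathcal H=a^{-1}(I+v\otimes v-u\otimes u)$. Its eigenvalues are $1/a$ and $(1\pm\sqrt{1-a^2})/a$. We may take $\nu=a/2$ and $L=2/a$, so that $\kappa=4/a^2\le8R/r$. Also $\nabla J(X)=\mathcal H(X-Z)=G$.

For $\mu\le1/L\le\frac12$, the $q$ leading singular values of $X-\mu G$ are those of $X$. The next $q+r$ are strictly smaller and equal to one another. Thus $\mathcal S(X-\mu G)=X$, and the configuration in which every agent holds $X$ is fixed.

*Part 3.* Let $Q(W;x)=\frac12\|W-x\|^2$ and $x=s_o\operatorname{diag}(I_r,2\Xi,0)$, where $\Xi$ is a diagonal matrix of $2R+1$ independent uniform signs. Then $Z=s_o\operatorname{diag}(I_r,0)$, and the constants are as stated.

Suppose $W\in\mathcal M$ is supported on the block occupied by $\Xi$. In $(1-\mu)W+\mu x$, that block is a perturbation of $2\mu s_o\Xi$ by a matrix of rank at most $R$. Its $(R+1)$-th singular value is therefore at least $2\mu s_o$. The singular values of the first block equal $\mu s_o$, so $\mathcal S$ discards that block entirely.

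The combination step preserves the same support. By induction, the first block of every estimate is always zero, and $\mathcal E_t\ge rs_o^2$. ∎
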